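\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\mcl{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PUT}{\mathrm{PUT}}
\allowdisplaybreaks

\begin{document}
\title{Distributed Privacy Under Hard Distortion Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single curator who must meet a hard distortion constraint faces the same optimal maximal $\alpha$-leakage at every order $\alpha>1$. We ask what remains of this invariance when a finite dataset with product support is split among $p$ curators who communicate in public. The answer changes at $\alpha=p$. For any orders $1<\alpha<\beta\le p$, the optimal leakage can be bounded at order $\alpha$ and linear in the length of the dataset at order $\beta$. For $p<\alpha<\beta\le\infty$, a protocol with leakage $L$ at order $\alpha$ can be converted into one with leakage at most $\frac{(\alpha-1)(\beta-p)}{(\alpha-p)(\beta-1)}L$ at order $\beta$, up to an additive term. This term is constant for public-coin protocols, and it is $o(L)$ if $o(L)$ messages use private randomness. The factor is best possible. For problems in which protocols with sublinearly many such messages are asymptotically optimal, we find the exact asymptotic region of optimal leakages at any finite set of orders above $1$. We also obtain a sharp threshold for derandomizing zero-error public-coin protocols.
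\end{abstract}

\begin{IEEEkeywords}
Privacy-utility tradeoff, maximal $\alpha$-leakage, hard distortion, interactive mechanisms, R\'enyi information complexity.
\end{IEEEkeywords}

\section{Introduction}

Hospitals, banks and public agencies often have to publish a joint result about data that none of them holds in full. Without a trusted intermediary or secure channels, they must reach that result by exchanging messages that an adversary can read. The privacy cost of the release is then the leakage of the entire exchange.

Maximal $\alpha$-leakage \cite{Tunable} measures this cost against a family of adversaries. It ranges from mutual information (MI) at $\alpha=1$ to maximal leakage (MaxL) \cite{IWK} at $\alpha=\infty$. A designer therefore needs to know whether the choice of $\alpha$ affects the privacy-utility tradeoff (PUT). Liao, Kosut, Sankar and Calmon \cite{LKSC} studied this for one curator under a \emph{hard distortion} constraint, which must hold with probability one. They proved that all orders $\alpha>1$ have the same optimal mechanism and the same optimal leakage. They left open whether this persists for more complicated data models.

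We take up this question for data split among $p$ curators. The shares may be arbitrarily correlated, provided that every combination of them is possible. We show the following.

(i) Up to order $p$, the invariance fails as strongly as it can. For any $1<\alpha<\beta\le p$, there are problems with bounded leakage at order $\alpha$ in which every protocol leaks a constant fraction of the dataset at order $\beta$.

(ii) Above order $p$, an approximate invariance holds. Leakage $L$ at an order $\alpha>p$ can be converted into MaxL at most $\frac{\alpha-1}{\alpha-p}L+O(1)$ if the protocol uses only public coins, however many rounds it has. Each privately randomized message adds $O(\log(2+L))$ to this bound.

(iii) The inequalities behind (ii), together with monotonicity in $\alpha$, are the only asymptotic constraints among the optimal leakages at different orders. They give the exact region for problems in which sublinearly many privately randomized messages suffice.

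Our lower bounds apply to all protocols. We do not know whether the dependence on private randomness in (ii), and hence the restriction in (iii), can be removed.

Interactive PUTs with MI and average distortion were studied by Moraffah and Sankar \cite{MS}. Closest to our setting is the work of Prabhakaran and Prabhakaran \cite{PP}. They introduced the R\'enyi information complexity of order $\infty$, which at zero error is our two-curator MaxL tradeoff, and suggested studying other orders. Large gaps between randomized and deterministic complexity are familiar for search problems \cite{LNNW}. To our knowledge, neither a separation between arbitrary orders in $(1,p]$ nor a threshold at $p$ was known.

The proofs draw on several earlier ideas. The lower bounds use Sherstov's pattern matrices \cite{Sherstov}, which were applied to search problems in \cite{RPRC}, and the tensorization of hypercontractive inequalities \cite{Beckner}. The upper bound uses amplification in the manner of Valiant \cite{Valiant}, and is related to random selection protocols \cite{SV,GVZ}. Private coins are removed by the exponential functional representation \cite{LiElGamal}; results of this kind for MI appear in \cite{Brody,BG}.

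Sec.~\ref{sec:model} defines protocols and their leakage. Sec.~\ref{sec:put} states the main results. Sec.~\ref{sec:example} presents the example behind the lower bounds and an application to communication complexity. The proofs are in the Appendix.

\section{Maximal $\alpha$-Leakage of Interactive Mechanisms}\label{sec:model}

Alphabets are finite, logarithms are natural unless marked otherwise, and $[N]=\{1,\dots,N\}$. The dataset is $X=(X_1,\dots,X_p)$, and curator $i$ holds the share $X_i$. Throughout, the support of $X$ is a product set $\mcl X=\mcl X_1\times\dots\times\mcl X_p$. A \emph{box} is a product of subsets of the $\mcl X_i$.

\begin{definition}
A \emph{protocol} $\Pi$ first draws a public seed $S$, independent of $X$, which selects a finite rooted tree. Each internal node belongs to one curator, who announces a child according to a distribution that depends only on the node and on that curator's share. Each leaf carries a release $Y$. The \emph{transcript} $T$ consists of the seed and the leaf reached.

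A node is \emph{privately randomized} if the announced child is random for some share. We write $R(\Pi)$ for the largest number of such nodes on a path from a root to a leaf. A protocol is \emph{public-coin} if $R(\Pi)=0$, and \emph{deterministic} if in addition $S$ is constant.
\end{definition}

Messages may be arbitrarily long, and $R(\Pi)$ is at most the number of messages. Let $P_\tau(x)=\Pr(T=\tau\mid X=x)$. Multiplying the probabilities along a path gives
\begin{equation}\label{eq:product}
P_\tau(x)=\prod_{i=1}^p a_{i,\tau}(x_i),\qquad a_{i,\tau}\ge0 .
\end{equation}
In particular, the inputs that reach a given leaf of a deterministic protocol form a box.

For $\alpha\in(1,\infty]$, let $\mcl L_\alpha(\Pi)$ be the maximal $\alpha$-leakage from $X$ to $T$. By \cite{Tunable}, it is the largest Sibson information of order $\alpha$ over distributions $\mu$ on $\mcl X$:
\begin{equation}\label{eq:sibson}
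\mcl L_\alpha(\Pi)=\frac{\alpha}{\alpha-1}\log\max_\mu W_\alpha(\mu),\qquad
W_\alpha(\mu)\triangleq\sum_\tau\|P_\tau\|_{L^\alpha(\mu)} .
\end{equation}
Expressions at $\alpha=\infty$ are understood as limits. The same quantity is a R\'enyi radius \cite{Csiszar,vEH}:
\begin{equation}\label{eq:radius}
\mcl L_\alpha(\Pi)=\min_Q\max_{x\in\mcl X}\frac1{\alpha-1}\log\sum_\tau P_\tau(x)^\alpha Q(\tau)^{1-\alpha},
\end{equation}
where $Q$ ranges over distributions on transcripts. Any nonnegative $Q$ of total mass at most one gives an upper bound. The leakage is nondecreasing in $\alpha$ and is at least $I(X;T)$.

\section{Privacy-Utility Tradeoff with Several Curators}\label{sec:put}

A \emph{$p$-curator problem} consists of $\mcl X$, a distortion function $d$ and a level $D$ such that each ball $B_D(x)=\{y:d(x,y)\le D\}$ is nonempty. A protocol is \emph{feasible} if $Y\in B_D(X)$ with probability one. The optimal tradeoff is
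\begin{equation}
\PUT_\alpha\triangleq\inf_{\Pi\text{ feasible}}\mcl L_\alpha(\Pi).
\end{equation}
This infimum places no limit on rounds or on private randomness. Publishing all shares shows that $\PUT_\alpha\le\log|\mcl X|$. For $p=1$, \cite[Thm.~4]{LKSC} gives
\begin{equation}\label{eq:central}
\PUT_\alpha=-\log\max_{Q_Y}\min_x Q_Y(B_D(x))\qquad\text{for all }\alpha>1 .
\end{equation}

The first theorem shows that with $p$ curators, no two orders in $(1,p]$ are equivalent. Its proof is in Appendix~\ref{app:sep}.

\begin{theorem}\label{thm:sep}
Let $p\ge2$ and $1<\alpha<\beta\le p$. There are constants $c,C>0$, depending only on $p,\alpha,\beta$, and $p$-curator problems with $|\mcl X|$ arbitrarily large, such that
\begin{equation}
\PUT_\alpha\le C\qquad\text{and}\qquad \PUT_\beta\ge c\log|\mcl X| .
\end{equation}
The upper bound is met by a public-coin protocol. In these problems, a single curator holding all shares could leak at most $\log2$ at every order.
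\end{theorem}

To describe the orders above $p$, define
\begin{equation}
\rho(\alpha)\triangleq\frac{\alpha-p}{\alpha-1},\qquad \rho(\infty)=1 .
\end{equation}

\begin{theorem}\label{thm:collapse}
Let $p\ge1$ and $p<\alpha<\infty$. There is a constant $C=C(p,\alpha)$ with the following property. Let $\Pi$ be a feasible protocol for any $p$-curator problem, and put $L=\mcl L_\alpha(\Pi)$, $R=R(\Pi)$ and
\[
\Delta=C\big(1+R\log(2+L/R)\big),
\]
with $\Delta=C$ if $R=0$. Then there is a feasible protocol $\Pi'$ such that
\begin{equation}\label{eq:collapse}
\mcl L_\beta(\Pi')\le\frac{\rho(\beta)}{\rho(\alpha)}\,L+\Delta\qquad\text{for all }\beta\in[\alpha,\infty].
\end{equation}
There is also a feasible deterministic protocol whose number of leaves has logarithm at most
\begin{equation}\label{eq:det}
L/\rho(\alpha)+\Delta+p\log\log(3|\mcl X|).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:collapse}. The threshold has a geometric source. Under a product distribution, a box of probability $u$ has a side of probability at most $u^{1/p}$, while it contributes $u^{1/\alpha}$ to $W_\alpha$. If $\alpha>p$, all sufficiently unlikely leaves can therefore be eliminated by excluding a small set of shares for each curator. Each curator can check its own exclusion. The curators can then agree, at constant leakage, on a seed that excludes none of their shares.

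Our main result says that there are no further asymptotic constraints.

\begin{definition}\label{def:ach}
Fix $p$ and orders $1<\alpha_1<\dots<\alpha_J\le\infty$. A vector $(L_1,\dots,L_J)\in[0,\infty)^J$ is \emph{achievable} if there is a sequence of $p$-curator problems, indexed by a scale $n\to\infty$, such that for every $j$,
\[
\PUT_{\alpha_j}=nL_j+o(n),
\]
and this value is attained up to $o(n)$ by feasible protocols with $R(\Pi)=o(n)$.
\end{definition}

\begin{theorem}\label{thm:region}
Let $p\ge2$. A vector is achievable in the sense of Def.~\ref{def:ach} if and only if, for all $j<k$,
\begin{subequations}\label{eq:region}
\begin{align}
L_j&\le L_k,\label{eq:mono}\\
L_k/\rho(\alpha_k)&\le L_j/\rho(\alpha_j)\qquad\text{whenever }\alpha_j>p .\label{eq:rev}
\end{align}
\end{subequations}
Every such vector can be achieved with public-coin protocols.
\end{theorem}

The proof is in Appendix~\ref{app:region}.

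\begin{remark}
For $p=1$ we have $\rho\equiv1$, and \eqref{eq:region} reduces to the invariance in \eqref{eq:central}. For $p\ge2$, Thm.~\ref{thm:region} shows that the factor in \eqref{eq:collapse} cannot be lowered, and that no finite factor works at $\alpha=p$. For instance, with two curators, public-coin leakage $L$ at order $3$ guarantees MaxL $2L+O(1)$, and the factor $2$ is sharp. At order $2$, no linear guarantee exists.
\end{remark}

\section{Example: Releasing a Disputed Record}\label{sec:example}

Consider $N$ records, each with $b$ attributes taking values in $[q]$, where $q\ge4$. Each of the curators $2,\dots,p$ holds a table of these records, that is, an element of $\mcl W=([q]^b)^N$. Curator $1$ holds one claim about each record, that is, an element of $\mcl U=([b]\times[q])^N$. The claim $(j,v)$ asserts that attribute $j$ has value $v$. A record is \emph{confirmed} if all $p-1$ tables agree with the claim about it, and \emph{disputed} otherwise.

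The curators must release the index of a disputed record. Formally, such a release has distortion $0$, any other has distortion $1$, and $D=0$.

Each $\mcl X_i$ is a public list of possible shares. We choose the lists so that, for every $x\in\mcl X$, the fraction of confirmed records is at most
\begin{equation}\label{eq:f}
f\triangleq2q^{1-p}\le\tfrac12 .
\end{equation}
By \eqref{eq:central} with $Q_Y$ uniform, a single curator could then leak at most $\log2$.

The \emph{testing protocol} examines the records in a public, uniformly random order. For each record, curator $1$ announces the claim and every other curator says whether its table agrees. The protocol stops at the first disputed record. One test has $H=2^{p-1}qb$ possible outcomes, and for every input, test number $j$ takes place with probability at most $f^{j-1}$.

In \eqref{eq:radius}, give a transcript with seed $s$ and $j$ tests the weight $P_S(s)H^{-j}$. These weights sum to at most one by Kraft's inequality. If the protocol is stopped after at most $t$ tests, its leakage at a finite order $\alpha$ is therefore at most
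\begin{equation}\label{eq:test}
\log H+\frac1{\alpha-1}\log\sum_{j=0}^{t-1}\big(fH^{\alpha-1}\big)^j .
\end{equation}
Given $\gamma\in(1,p]$, we set
\begin{equation}\label{eq:b}
b=\big\lceil b_0\,q^{(p-\gamma)/(\gamma-1)}\big\rceil,\qquad\text{so that}\qquad
fH^{\alpha-1}=\Theta\big(q^{(p-1)(\alpha-\gamma)/(\gamma-1)}\big),
\end{equation}
where $b_0=b_0(p,\gamma)$ is a large constant. For $\alpha<\gamma$ and $q$ large, \eqref{eq:test} is bounded independently of $t$. Appendix~\ref{app:sep} shows that, for suitable lists, every feasible protocol leaks $\Omega(\log|\mcl X|)$ at order $\gamma$.

Together with Thm.~\ref{thm:collapse}, this example determines the exponential moment of communication beyond which public coins can always be removed at small cost.

\begin{theorem}\label{thm:lv}
Fix $p\ge2$ and $\theta>0$. Consider feasible public-coin protocols with one-bit messages whose total length $|T|$ satisfies
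\begin{equation}\label{eq:moment}
\E\big[2^{\theta|T|}\mid X=x\big]\le2^{\theta\ell}\qquad\text{for all }x\in\mcl X .
\end{equation}
If $\theta>p-1$, every problem with such a protocol has a feasible deterministic protocol that sends $O(1+\ell+\log\log(3|\mcl X|))$ bits. If $\theta<p-1$, there are arbitrarily large problems that have such a protocol with $\ell=O(1)$, but in which every feasible deterministic protocol sends $\Omega(\log|\mcl X|)$ bits on some input.
\end{theorem}

The proof is in Appendix~\ref{app:lv}.

\section{Conclusion}

Under a hard distortion constraint, the role of the tuning parameter depends on the number of curators. Any two orders in $(1,p]$ can lead to entirely different tradeoffs. Orders above $p$ control one another within the sharp factor $\rho(\beta)/\rho(\alpha)$, provided that few messages are privately randomized. The known invariance corresponds to $p=1$. The main question left open is whether the term involving $R$ in Thm.~\ref{thm:collapse} is necessary. Datasets whose support is not a product also remain to be studied.

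\appendix

\subsection{Proof of Theorem \ref{thm:sep}}\label{app:sep}

Fix $\gamma\in(1,p]$, and put $\gamma'=\gamma/(\gamma-1)$ and $r=(p-1)\gamma'$. Then
\begin{equation}\label{eq:exps}
r\ge\max(\gamma,\gamma')\ge2,\qquad \frac1\gamma+\frac{p-1}{r}=1 .
\end{equation}
Norms and expectations in this subsection refer to uniform distributions. For $u\in\mcl U$ and $w\in\mcl W$, let $\xi_k(u,w)=q-1$ if $w$ agrees with the $k$th claim of $u$, and $\xi_k(u,w)=-1$ otherwise. For $I\subseteq[N]$ and $j\ge0$, define
\[
e_{I,j}(u,w)=\sum_{A\subseteq I,\ |A|=j}\ \prod_{k\in A}\xi_k(u,w).
\]

\begin{lemma}\label{lem:hyper}
If $b_0(p,\gamma)$ in \eqref{eq:b} is large enough, the operator $g\mapsto\E_w[e_{I,j}(\cdot,w)g(w)]$ has norm at most $2^{-j}$ from $L^\gamma(\mcl W)$ to $L^r(\mcl U)$.
\end{lemma}

\begin{proof}
First consider one record. For $g:[q]^b\to\mathbb C$, let $(Ug)(j,v)=\E[g\mid w_j=v]-\E g$. The functions $w\mapsto(Ug)(j,w_j)$, $j\in[b]$, are projections of $g$ onto mutually orthogonal subspaces. Hence $\|U\|_{2\to2}\le b^{-1/2}$. H\"older's inequality gives $\|U\|_{a\to\infty}\le2q^{1/a}$ for all $a\in[1,\infty]$.

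By \eqref{eq:exps}, $0\le1/\gamma-1/r\le1-2/r$. We can therefore apply the Riesz--Thorin theorem, with weight $2/r$ on the first bound, to get
\[
\|U\|_{\gamma\to r}\le2b^{-1/r}q^{1/\gamma-1/r}\le2b_0^{-1/r}.
\]

Let $\E g=0$, let $z\in\mathbb C$ with $|z|\le2$, and put $\tilde g=zUg$ and $\eta=4b_0^{-1/r}$. We may assume $\eta\le1/3$. Then
\begin{equation}\label{eq:small}
\E\tilde g=0,\qquad\|\tilde g\|_r\le\eta\|g\|_\gamma,\qquad\|\tilde g\|_2\le\eta\|g\|_2 .
\end{equation}
We claim that, if $\eta$ is small enough,
\begin{equation}\label{eq:oneletter}
\|z_0+\tilde g\|_r\le\|z_0+g\|_\gamma\qquad\text{for all }z_0\in\mathbb C .
\end{equation}
If $\|g\|_\gamma\ge3|z_0|$, the left side is at most $\frac23\|g\|_\gamma$ and the right side is at least this much. Otherwise, rescale so that $z_0=1$ and $\|g\|_\gamma<3$.

For each $a>1$, the two functions
\[
|1+\zeta|^a-1-a\,\mathrm{Re}\,\zeta\qquad\text{and}\qquad|\zeta|^2(1+|\zeta|)^{a-2}
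\]
are within constant factors of each other on $\mathbb C$. This follows from Taylor's theorem near $0$, from their common growth at infinity, and from strict convexity elsewhere. Thus, with constants depending only on $p$ and $\gamma$,
\begin{align*}
\|1+\tilde g\|_r^r&\le1+C\big(\|\tilde g\|_2^2+\|\tilde g\|_r^r\big),\\
\|1+g\|_\gamma^\gamma&\ge1+c\,\Gamma,\qquad\text{where }\Gamma=\E\big[|g|^2(1+|g|)^{\gamma-2}\big].
\end{align*}
Note that $\|\tilde g\|_r\le1$. There are two cases.
\begin{itemize}
\item If $\gamma\ge2$, then $\|\tilde g\|_2^2+\|\tilde g\|_r^r\le\eta^2(\|g\|_2^2+\|g\|_\gamma^\gamma)\le2\eta^2\Gamma$ by \eqref{eq:small}.
\item If $\gamma<2$, H\"older's inequality gives $\|g\|_\gamma^2\le\Gamma\,\|1+|g|\|_\gamma^{2-\gamma}\le4\Gamma$. Hence $\|\tilde g\|_2^2+\|\tilde g\|_r^r\le2\|\tilde g\|_r^2\le8\eta^2\Gamma$.
\end{itemize}
For small $\eta$ we obtain $\|1+\tilde g\|_r^r\le\|1+g\|_\gamma^\gamma\le\|1+g\|_\gamma^r$, which proves \eqref{eq:oneletter}.

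So $\E+zU$ is a contraction from complex $L^\gamma$ to complex $L^r$ for $|z|\le2$. Since $\gamma\le r$, tensor products of such contractions are contractions, by Minkowski's integral inequality \cite{Beckner}. Use $\E+zU$ on the records in $I$ and $\E$ on the others. The resulting operator has kernel $\sum_jz^je_{I,j}$. Cauchy's estimate on the circle $|z|=2$ finishes the proof.
\end{proof}

A function on $\mcl U$ or $\mcl W$ has \emph{degree at most $h$} if it is a sum of functions that each depend on at most $h$ records. Put
\[
F(u,w)=\sum_{j=0}^he_{[N],j}(u,w).
\]
We now choose the lists. Repeated entries of a list count as different shares.

\begin{lemma}\label{lem:lists}
There is an integer $K=K(p,\gamma,q)$ such that, for every $h\ge1$ and $N=Kh$, there are lists $\mcl X_1$ in $\mcl U$ and $\mcl X_2,\dots,\mcl X_p$ in $\mcl W$ with the following properties.
\begin{itemize}
\item[(a)] For each $x\in\mcl X$, at most $fN$ records are confirmed.
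\item[(b)] Real functions of degree at most $h$ satisfy $\|g\|_{L^r(\mcl X_1)}\le4\|g\|_{L^r(\mcl U)}$ and, for $i\ge2$, $\|g\|_{L^{\gamma'}(\mcl X_i)}\le4\|g\|_{L^{\gamma'}(\mcl W)}$.
\item[(c)] $\E_{x_i\in\mcl X_i}F(x_1,x_i)\ge1/2$ for all $x_1\in\mcl X_1$ and $i\ge2$.
\end{itemize}
For fixed $p,\gamma,q$, these lists have $\log|\mcl X|=\Theta(h)$.
\end{lemma}

\begin{proof}
Let $M=(eKq^b)^h$ and $m=\lceil M^{r+2}\rceil$. Fill each list with $m$ independent uniform samples. For a fixed choice of one entry from each list, the number of confirmed records is binomial with mean $Nq^{1-p}$. By the Chernoff bound, (a) fails with probability at most $m^p\exp(-Khq^{1-p}/3)$.

View $\mcl U$ and $\mcl W$ as abelian groups. On either one, the functions of degree at most $h$ are spanned by at most $M$ characters. They therefore satisfy $\|g\|_\infty\le M\|g\|_1$. Let $a\in\{r,\gamma'\}$ be the relevant exponent, and take a $1/2$-net, of size at most $5^M$, of the $L^a$ unit ball of the real functions of degree at most $h$.

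For a net point $g$, the function $|g|^a$ takes values in $[0,M^r]$ and has mean at most $1$. Its average over the list exceeds $2$ with probability at most $\exp(-m/(3M^r))$. If this happens for no net point, restriction to the list has norm at most $2/(1-1/2)=4$. So (b) fails with probability at most $p\,5^M\exp(-M^2/3)$.

Finally, $|F|\le M$ and $\E_{w\in\mcl W}F(u,w)=1$. By Hoeffding's inequality, (c) fails with probability at most $pm\exp(-m/(8M^2))$. All three bounds tend to zero as $K\to\infty$, uniformly in $h\ge1$.
\end{proof}

\begin{lemma}\label{lem:dual}
Use the lists of Lemma~\ref{lem:lists}. Let $\{P_\tau\}$ be finitely many functions of the form \eqref{eq:product} that sum to $1$ on $\mcl X$. Call $\tau$ \emph{resolving} if some fixed record is disputed at every point of the support of $P_\tau$. Then
\begin{equation}\label{eq:dual}
2^{-h}\sum_{\tau\text{ resolving}}\|P_\tau\|_\gamma+\sum_{\tau\text{ not resolving}}\|P_\tau\|_\gamma\ \ge\ c_p\triangleq\frac{64^{1-p}}{p}.
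\end{equation}
\end{lemma}

\begin{proof}
We first transfer Lemma~\ref{lem:hyper} to the lists. Let $j\le h$ and $i\ge2$, let $a$ be a real function on $\mcl X_i$, and put $g(u)=\E_{x_i}[e_{I,j}(u,x_i)a(x_i)]$. Let $\psi$ be real with $\|\psi\|_{L^{r/(r-1)}(\mcl U)}\le1$. The function $w\mapsto\E_u[\psi(u)e_{I,j}(u,w)]$ has degree at most $h$. Its $L^{\gamma'}(\mcl W)$ norm is at most $2^{-j}$, by Lemma~\ref{lem:hyper} and duality. Property (b) now gives $\E_u[\psi g]\le4\cdot2^{-j}\|a\|_\gamma$. Since $g$ also has degree at most $h$, a second use of (b) gives
\begin{equation}\label{eq:listnorm}
\|g\|_{L^r(\mcl X_1)}\le16\cdot2^{-j}\|a\|_\gamma .
\end{equation}

Define the signed weight $\Phi(x)=\prod_{i\ge2}F(x_1,x_i)$. By (c),
\begin{equation}\label{eq:total}
\sum_\tau\E[\Phi P_\tau]=\E\Phi\ge2^{1-p}.
\end{equation}
Fix a nonzero $P_\tau=\prod_ia_i$, and let $G_i(x_1)=\E_{x_i}[F(x_1,x_i)a_i(x_i)]$. By \eqref{eq:listnorm}, $\|G_i\|_r\le32\|a_i\|_\gamma$. H\"older's inequality with the exponents in \eqref{eq:exps} yields
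\begin{equation}\label{eq:any}
\big|\E[\Phi P_\tau]\big|=\Big|\E_{x_1}\Big[a_1\prod_{i\ge2}G_i\Big]\Big|\le32^{p-1}\|P_\tau\|_\gamma .
\end{equation}

Now suppose that record $k$ is disputed throughout the support of $P_\tau$. This support is a box. Hence, for each $x_1$ with $a_1(x_1)>0$, there is an $i\ge2$ such that $\xi_k(x_1,x_i)=-1$ on the whole support of $a_i$. Otherwise we could pick an agreeing table for every $i$ and confirm the record.

Where $\xi_k=-1$, we have $e_{[N],j}=e_{I,j}-e_{I,j-1}$ with $I=[N]\setminus\{k\}$ and $e_{I,-1}=0$. The sum defining $F$ then telescopes to $e_{I,h}$. For this $x_1$ and $i$, it follows that $G_i(x_1)$ equals
\[
G_i'(x_1)\triangleq\E_{x_i}[e_{I,h}(x_1,x_i)a_i(x_i)].
\]
Therefore, everywhere on $\mcl X_1$,
\[
\Big|a_1\prod_{i\ge2}G_i\Big|\le a_1\sum_{i\ge2}|G_i'|\prod_{l\ge2,\ l\ne i}|G_l| .
\]
By \eqref{eq:listnorm} and H\"older's inequality, $|\E[\Phi P_\tau]|\le p\,32^{p-1}2^{-h}\|P_\tau\|_\gamma$. Combining this with \eqref{eq:total} and \eqref{eq:any} proves \eqref{eq:dual}.
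\end{proof}

To prove Thm.~\ref{thm:sep}, take $\gamma=\beta$. By \eqref{eq:b}, we can fix $q$ so that $fH^{\alpha-1}\le1/2$. The testing protocol is feasible, and \eqref{eq:test} with $t=N$ gives $\PUT_\alpha\le\log H+\frac{\log2}{\alpha-1}$.

In any feasible protocol, every transcript is resolving. Lemma~\ref{lem:dual} gives $W_\beta(\mu)\ge c_p2^h$ for uniform $\mu$, so
\[
\PUT_\beta\ge\frac{\beta}{\beta-1}\,(h\log2+\log c_p).
\]
Since $\log|\mcl X|=\Theta(h)$, taking $h$ large completes the proof. The single-curator bound was noted after \eqref{eq:f}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:collapse}}\label{app:collapse}

Put $\delta=2^{-4p-1}$. The first lemma lets the curators choose, at constant leakage, an option that all of them accept.

\begin{lemma}\label{lem:select}
Let $\sigma$ be a distribution on a finite set of options. Suppose that each option $o$ has sets $G_i(o)\subseteq\mcl X_i$, and that $\sigma\{o:x_i\notin G_i(o)\}\le\delta$ for all $i$ and $x_i$. Then some protocol always ends with an option $o$ satisfying $x\in\prod_iG_i(o)$, and its transcript probabilities satisfy
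\begin{equation}\label{eq:select}
\sum_{\tau\text{ ending with }o}\ \max_xP_\tau(x)\le2\cdot4^p\,\sigma(o)\qquad\text{for every }o .
\end{equation}
Such an option can also be found by a deterministic protocol with at most $\big(2\log_2(2\sum_i|\mcl X_i|)\big)^p$ leaves.
\end{lemma}

\begin{proof}
Let $J\ge0$ be minimal with $2^{2^J}\ge2\sum_i|\mcl X_i|$. Build a tree in stages $1,\dots,J$, numbered from the leaves. Stage $j$ has $p$ levels, one belonging to each curator, and each of its nodes has $K_j=2^j$ children. Label the leaves independently according to $\sigma$.

Fix $i$ and $x_i$. A leaf with label $o$ is \emph{bad} if $x_i\notin G_i(o)$. A node of curator $i$ is bad if at least two of its children are bad. Any other node is bad if at least one of its children is bad.

Let $\delta_j$ be the probability that a top node of stage $j$ is bad, and let $\delta_0\le\delta$ be the probability for a leaf. A level of curator $i$ turns a probability $u$ into at most $(K_ju)^2$, and any other level turns it into at most $K_ju$. Thus $\delta_j\le K_j^{2p}\delta_{j-1}^2$, and
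\[
2^{-J}\log_2\delta_J\le\log_2\delta+2p\sum_{j\ge1}j2^{-j}=-1 .
\]
By the union bound, with probability at least $1/2$ the root is bad for no pair $(i,x_i)$. The public seed is the labeling conditioned on this event.

The curators walk down the tree. The owner of the current node picks uniformly among the children that are not bad for its share. By induction, the current node is never bad for any of the actual shares. So the owner always has at least $K_j-1$ choices, and the final option is accepted by everyone.

If the tree has $V$ leaves, each is reached with probability at most $\prod_j(K_j-1)^{-p}\le4^p/V$, since $\prod_{j\ge1}(1-2^{-j})>1/4$. After the conditioning, the expected number of leaves labeled $o$ is at most $2V\sigma(o)$. This proves \eqref{eq:select}.

For the deterministic protocol, use $K_j=2$ at every stage. The same bound on $\delta_J$ holds. Fix a labeling for which the root is never bad, and let each owner take the first child that is not bad. This tree has $2^{pJ}$ leaves.
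\end{proof}

\emph{The public-coin case.} Suppose that $R=0$, and let $A_{s,v}$ be the box of inputs that reach leaf $v$ under seed $s$. With $\lambda=\exp(\frac{\alpha-1}{\alpha}L)$, \eqref{eq:sibson} says that
\begin{equation}\label{eq:lambda}
\E_S\sum_v\mu(A_{S,v})^{1/\alpha}\le\lambda\qquad\text{for every }\mu .
\end{equation}
Put $B=2\lambda/\delta$, define $u_0$ by $Bu_0^{1/p-1/\alpha}=\delta/2$, and let $M=Bu_0^{-1/\alpha}$. Then
\begin{equation}\label{eq:M}
\log M=\log B+\frac{p}{\alpha-p}\log\frac{2B}{\delta}=\frac{L}{\rho(\alpha)}+O(1).
\end{equation}
A \emph{pruning} assigns to each seed $s$ sets $G_i(s)\subseteq\mcl X_i$ whose product meets at most $M$ of the boxes $A_{s,v}$. We claim that for every product distribution $\mu=\mu_1\times\dots\times\mu_p$, some pruning satisfies
\begin{equation}\label{eq:prune}
\E_S\,\mu_i\big(\mcl X_i\setminus G_i(S)\big)\le\delta\qquad\text{for every }i .
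\end{equation}

If $\sum_v\mu(A_{s,v})^{1/\alpha}>B$, let all $G_i(s)$ be empty. By \eqref{eq:lambda} and Markov's inequality, these seeds have total probability at most $\delta/2$.

For any other seed, start with $G_i(s)=\mcl X_i$. Each box with $\mu(A_{s,v})\le u_0$ has a side of measure at most $\mu(A_{s,v})^{1/p}$. Remove that side from the corresponding $G_i(s)$. The total measure removed is at most
\[
u_0^{1/p-1/\alpha}\sum_v\mu(A_{s,v})^{1/\alpha}\le\delta/2 .
\]
The remaining product meets only boxes of measure greater than $u_0$, and there are at most $Bu_0^{-1/\alpha}=M$ of these. This proves \eqref{eq:prune}.

Consider the finite game in which one player picks a pruning, the other picks a pair $(i,x_i)$, and the first pays $\Pr(x_i\notin G_i(S))$. A mixed strategy of the second player consists of a distribution of $i$ and distributions $\mu_1,\dots,\mu_p$. By \eqref{eq:prune}, it has a response of cost at most $\delta$. The minimax theorem gives a random pruning, independent of $S$, with $\Pr(x_i\notin G_i(S))\le\delta$ for all $i$ and $x_i$.

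Let $\sigma$ be the law of the option $(S,G_1(S),\dots,G_p(S))$, and write $G=\prod_iG_i(S)$. The protocol $\Pi'$ selects an option by Lemma~\ref{lem:select}, and then runs $\Pi$ with the selected seed. It is feasible, and the input always lies in the selected $G$. For any distribution $\nu$ on $\mcl X$ and any $\beta\ge\alpha$, it satisfies
\begin{align}
W_\beta(\nu)&\le2\cdot4^p\,\E_\sigma\sum_v\big\|\mathbf 1_{G\cap A_{S,v}}\big\|_{L^\beta(\nu)}\label{eq:w1}\\
&\le2\cdot4^p\,\lambda^{\alpha/\beta}M^{1-\alpha/\beta},\label{eq:w2}
\end{align}
where
\begin{itemize}
\item \eqref{eq:w1} follows from \eqref{eq:select};
\item \eqref{eq:w2} follows from H\"older's inequality and \eqref{eq:lambda}, because the sum has at most $M$ nonzero terms and $S$ keeps its original law under $\sigma$.
\end{itemize}
By \eqref{eq:sibson} and \eqref{eq:M},
\[
\mcl L_\beta(\Pi')\le\frac{(\alpha-1)L+(\beta-\alpha)L/\rho(\alpha)}{\beta-1}+O(1)=\frac{\rho(\beta)}{\rho(\alpha)}L+O(1).
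\]
If we use the deterministic selection instead, at most $M$ leaves are reachable after each selection. This gives \eqref{eq:det}. The $O(1)$ terms do not depend on $\beta$, and they are bounded when $\alpha$ ranges over a compact subset of $(p,\infty)$.

\emph{The general case.} We replace private coins by public ones at a slightly smaller order.

\begin{lemma}\label{lem:public}
Let $1<\alpha<\infty$ and $0<\epsilon\le1$, and define $\tilde\alpha$ by
\[
\frac1{\tilde\alpha-1}=\frac{1+\epsilon}{\alpha-1}+2\epsilon .
\]
If $\Pi$ is feasible with $\mcl L_\alpha(\Pi)=L$ and $R(\Pi)=R\ge1$, then some feasible public-coin protocol $\tilde\Pi$ satisfies
\[
\mcl L_{\tilde\alpha}(\tilde\Pi)\le(1+\epsilon)L+R\log(C_\alpha/\epsilon),
\]
where $C_\alpha$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
Let $Q$ attain the minimum in \eqref{eq:radius}. Regard the choice of seed as an initial edge. For an edge $e$, let $P_x(e)$ and $Q(e)$ be its conditional probabilities given its starting node, under input $x$ and under $Q$. Every transcript that can occur has $Q(\tau)>0$, and we consider only these. Let $\mcl E(\tau)$ be the set of edges of $\tau$ that leave privately randomized nodes.

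Add to the public seed an independent unit exponential variable $Z_e$ for each edge leaving a privately randomized node. At such a node, the owner now takes the edge that minimizes $Z_e/P_x(e)$. This defines $\tilde\Pi$. The path has the same law as before. Given the path, the variables $V_e=Z_e/P_x(e)$, $e\in\mcl E(\tau)$, are independent unit exponentials.

The new seed is continuous, but it induces only finitely many deterministic protocols. Merging seeds that induce the same one leaves \eqref{eq:sibson} unchanged. The upper bound in \eqref{eq:radius}, which is H\"older's inequality, may be applied before merging.

Let $\phi(u)=\frac\epsilon2\min(u,1/u)^\epsilon$, so that $\int_0^\infty\phi(u)\,du/u=1$. Then
\[
\tilde Q(\tau,Z)=Q(\tau)\prod_{e\in\mcl E(\tau)}\frac{\phi(Z_e/Q(e))}{Z_e}
\]
satisfies $\E_Z\sum_\tau\tilde Q(\tau,Z)\le1$. We use it as the reference density.

Fix $x$. Put $\Lambda_e=P_x(e)/Q(e)$, and take the following products over all edges of the path:
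\[
\Lambda=\prod_e\Lambda_e,\qquad\Xi=\prod_e\max(1,1/\Lambda_e).
\]
Write $\|A\|_a=(\E[A^a\mid X=x])^{1/a}$ for $a>0$. By the choice of $Q$, $\|\Lambda\|_{\alpha-1}\le e^L$.

Only the initial edge and the edges in $\mcl E(\tau)$ can have $\Lambda_e<1$. Each of their factors in $\Xi$ has conditional mean at most $\sum_e\max(P_x(e),Q(e))\le2$, where the sum is over the edges leaving the node. Hence $\|\Xi\|_1\le2^{R+1}$. Also, $\prod_e\max(\Lambda_e,1/\Lambda_e)=\Lambda\Xi^2$.

The likelihood ratio of the new transcript to the reference is
\[
\frac{P_S(s)}{\tilde Q(\tau,Z)}=\Lambda\prod_{e\in\mcl E(\tau)}\frac{V_e}{\phi(\Lambda_eV_e)}
\le\Lambda^{1+\epsilon}\,\Xi^{2\epsilon}\prod_{e\in\mcl E(\tau)}\frac{2(1+V_e)^2}{\epsilon}.
\]
We take its norm of order $\tilde\alpha-1$. First integrate out the $V_e$, and then apply H\"older's inequality using the definition of $\tilde\alpha$. With $V$ a unit exponential, the norm is at most
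\[
\|\Lambda\|_{\alpha-1}^{1+\epsilon}\,\|\Xi\|_1^{2\epsilon}\,\Big(\frac2\epsilon\,\|(1+V)^2\|_{\alpha-1}\Big)^R .
\]
Taking logarithms and using \eqref{eq:radius} proves the lemma.
\end{proof}

Now let $R\ge1$, and take $\epsilon=\epsilon_0R/(R+L)$. Here $\epsilon_0=\epsilon_0(p,\alpha)\le1$ is small enough that $\tilde\alpha\ge(p+\alpha)/2$. Then $1/\rho(\tilde\alpha)=1/\rho(\alpha)+O(\epsilon)$. Apply the public-coin case to $\tilde\Pi$ at order $\tilde\alpha$. This gives \eqref{eq:collapse} and \eqref{eq:det} with additive term
\[
O\big(1+\epsilon L+R\log(C_\alpha/\epsilon)\big)=O\big(R\log(2+L/R)\big),
\]
as required. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:region}}\label{app:region}

\emph{Necessity.} Condition \eqref{eq:mono} is monotonicity in the order. For \eqref{eq:rev}, apply Thm.~\ref{thm:collapse} with $\alpha=\alpha_j$ and $\beta=\alpha_k$ to the protocols in Def.~\ref{def:ach}. They have $L=nL_j+o(n)$ and $R=o(n)$, so $\Delta=o(n)$.

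\emph{Sufficiency.} The zero vector is trivially achievable. Otherwise, for each $j$ with $L_j>0$ we construct a problem, called block $j$, with two properties:
\begin{itemize}
\item its tradeoff at order $\alpha_j$ is at least $nL_j-O(1)$;
\item for every $k$, it has a feasible public-coin protocol with leakage at most $nL_k+o(n)$ at order $\alpha_k$.
\end{itemize}

Write $\beta=\alpha_j$, $\ell=nL_j$ and $\gamma=\min(\beta,p)$. Use the example of Sec.~\ref{sec:example}, with $b$ as in \eqref{eq:b} and the lists of Lemma~\ref{lem:lists}. Choose the remaining parameters as follows.
\begin{itemize}
\item If $\beta\le p$, let $h=\lceil2\ell\rceil$, and fix $q$ so that $fH^{\alpha_k-1}\le1/2$ for all $k<j$.
\item If $\beta>p$, let $q=\lceil e^{\sqrt n}\rceil$, $t=\lceil\ell/(\rho(\beta)\log q)\rceil$ and $h=\max(t,\lceil2\ell\rceil)$.
\end{itemize}
In addition, give curator $1$ a secret that takes $\lceil e^\ell\rceil$ values. The releases of zero distortion are:
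\begin{enumerate}
\item the index of a disputed record;
\item the value of the secret;
\item only if $\beta>p$, the indices of $t$ distinct confirmed records, together with the claims about them.
\end{enumerate}

For the lower bound, take any feasible protocol and let $\mu$ be uniform. Let $\bar P_\tau$ be the average of $P_\tau$ over the secret. These functions satisfy the hypotheses of Lemma~\ref{lem:dual}, and $\|\bar P_\tau\|_\gamma\le\|\bar P_\tau\|_\beta\le\|P_\tau\|_\beta$. We treat the three kinds of release in turn.

A transcript of the first kind is resolving, and $2^{-h}\le e^{-\ell}$.

A transcript of the second kind is possible for only one value of the secret, so
\[
\|\bar P_\tau\|_\beta\le e^{-\ell(1-1/\beta)}\|P_\tau\|_\beta .
\]

A transcript of the third kind confines each share to a set whose indicator has degree at most $t\le h$ and mean at most $q^{-t}$ on $\mcl U$ or $\mcl W$. By Lemma~\ref{lem:lists}(b), the support of $\bar P_\tau$ has measure at most $(4^rq^{-t})^p$. Here $\gamma=r=p$, so H\"older's inequality and the choice of $t$ give
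\[
\|\bar P_\tau\|_\gamma\le4^pq^{-t(1-p/\beta)}\|P_\tau\|_\beta\le4^pe^{-\ell(1-1/\beta)}\|P_\tau\|_\beta .
\]

Lemma~\ref{lem:dual} now yields $c_p\le4^pe^{-\ell(1-1/\beta)}W_\beta(\mu)$. By \eqref{eq:sibson}, $\PUT_\beta\ge\ell-O(1)$.

For the upper bound at order $\alpha_k$, there are three cases.
\begin{itemize}
\item If $k\ge j$, curator $1$ announces the secret. The leakage is $\ell+O(1)$, which is at most $nL_k+O(1)$ by \eqref{eq:mono}.
\item If $k<j$ and $\beta\le p$, the testing protocol leaks $O(1)$.
\item If $k<j$ and $\beta>p$, run at most $t$ tests. If all $t$ records are confirmed, make a release of the third kind. By \eqref{eq:test} and \eqref{eq:b}, the leakage is at most
\[
\max(\rho(\alpha_k),0)\,t\log q+O(t+\log q)=\frac{\max(\rho(\alpha_k),0)}{\rho(\alpha_j)}\,nL_j+O(\sqrt n).
\]
This is at most $nL_k+o(n)$, by \eqref{eq:rev} if $\alpha_k>p$ and trivially otherwise.
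\end{itemize}

Finally, combine the blocks. Each curator holds a share of every block, and curator $1$ also holds a selector that names one block. The release must be valid for the selected block.

The curators can announce the selector and then solve that block. By \eqref{eq:radius}, this leaks at most $nL_k+o(n)+\log J$ at order $\alpha_k$, and it uses only public coins. Conversely, let $L_k>0$. Fixing the selector at $k$ and fixing the shares of the other blocks turns any feasible protocol into a feasible protocol for block $k$. By \eqref{eq:radius}, this does not increase the leakage. Hence $\PUT_{\alpha_k}=nL_k+o(n)$ for every $k$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lv}}\label{app:lv}

Put $\alpha=1+\theta$. Using the weights $P_S(s)2^{-|\tau|}$ in \eqref{eq:radius} shows that \eqref{eq:moment} implies $\mcl L_\alpha(\Pi)\le\ell\log2$.

If $\theta>p-1$, then \eqref{eq:det} gives a feasible deterministic protocol with $V$ leaves, where $\log V=O(1+\ell+\log\log(3|\mcl X|))$. The standard balancing argument \cite{KN} simulates it with $O(p\log V)$ bits. Namely, make the tree binary and pick a node with between one third and two thirds of the leaves below it. The curators decide with $p$ bits whether the input lies in the box of that node, and then recurse.

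If $\theta<p-1$, use the example with $\gamma=p$. Each test can be encoded in at most $\log_2(2H)$ bits, so the expectation in \eqref{eq:moment} is at most $\sum_{j\ge1}f^{j-1}(2H)^{\theta j}$. By \eqref{eq:b}, this sum is finite for a large fixed $q$. A deterministic protocol that always sends at most $m$ bits has leakage at most $m\log2$ at every order. By Lemma~\ref{lem:dual}, every feasible protocol has leakage $\Omega(h)=\Omega(\log|\mcl X|)$ at order $p$. \hfill$\square$

\end{document}
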